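\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\newcommand{\bs}{\boldsymbol}
\newcommand{\x}{\bs{x}}
\newcommand{\y}{\bs{y}}
\newcommand{\z}{\bs{z}}
\newcommand{\f}{\bs{f}}
\newcommand{\g}{\bs{g}}
\newcommand{\m}{\bs{m}}
\newcommand{\mb}{\overline{\bs{m}}}
\newcommand{\bmu}{\bs{\mu}}
\newcommand{\bnu}{\bs{\nu}}
\newcommand{\vphi}{\overline{\bs{\varphi}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{\bf A short proof of derivative matching for\\ stochastic differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The moment equations of a nonlinear stochastic differential equation are usually not closed. Derivative matching closes them by replacing each higher order moment with a product of powers of the retained ones. A theorem of Ghusinga, Soltani, Lamperski, Dhople and Singh says that the exact and approximate moments then share their first two time derivatives at a deterministic initial state. This requires that the order of truncation be at least two and that the closure be defined at that state. We give a shorter proof. The linear equations for the exponents say that the linear and quadratic Taylor terms of a single polynomial vanish, and these are the only terms that It\^o's formula sees. We also show that neither requirement can be dropped, and illustrate the argument on two examples.
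\end{abstract}

\section{Introduction}

Means, variances and other low order moments often carry all that one needs to know about a stochastic system. When the dynamics are polynomial, these moments obey linear differential equations, but the equations generally involve moments of higher order. A \emph{moment closure} produces a finite system by approximating the higher moments with functions of the lower ones. Many closures are in use; see \cite{kuehn,schnoerr} for surveys and comparisons.

The derivative matching closure was developed by Singh and Hespanha for chemical reactions and population models with discrete states \cite{sh06,sh07,sh11}. It uses products of powers of the lower moments, with exponents determined by a linear system of binomial coefficients. Ghusinga, Soltani, Lamperski, Dhople and Singh \cite{source} carried it over to stochastic differential equations (SDEs). Their main theorem states that, from a deterministic initial state, the first two time derivatives of the moments are reproduced exactly. Their proof, the only one for SDEs that we know, applies It\^o's formula to every monomial in the closure. It sorts the result into drift, diagonal diffusion and off-diagonal diffusion terms, extracts an identity for the exponents from each family, and locates these identities among the rows of the linear system.

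Here we replace that computation by one use of the binomial theorem. Linearizing the closure error gives the expectation of a single polynomial. The rows of the linear system say that its low order Taylor coefficients at the initial state vanish. It\^o's formula is therefore needed only for a function with zero gradient and zero Hessian, where it returns zero. We never expand the drift or the diffusion, and we need no ordering of the moments. The reduction to the closure error and its linearization are as in \cite[Eqs.~(24)--(28)]{source}, which follows \cite{sh11}. That a diffusion initially sees only two orders of a Taylor expansion is classical. Discarding high order Taylor terms is also the idea behind the central-moment-neglect closure (see \cite{schnoerr}).

We state explicitly two conditions that are tacit in \cite{source}: the moments of order two must be retained, and the closure must not divide by zero at the initial state. The proof in \cite{source} uses both, and Remark~\ref{rem:needed} shows that the conclusion can fail without either.

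Section~\ref{sec:dyn} recalls the moment equations. Section~\ref{sec:dm} describes the closure and proves the theorem. Section~\ref{sec:ex} works through a polynomial and a trigonometric example, and Section~\ref{sec:end} concludes.

\emph{Notation:} Bold symbols are vectors or matrices, $\E{\cdot}$ is expectation, and a dot is a time derivative, taken from the right at the initial time. For $\m,\bs{l}\in\mathbb{Z}_{\geq0}^n$ we write
\[
\x^{[\m]}=\prod_{i=1}^n x_i^{m_i},\qquad
\binom{\m}{\bs{l}}=\prod_{i=1}^n\binom{m_i}{l_i}.
\]
The order of $\m$ is $\sum_i m_i$. The inequality $\bs{l}\le\m$ is meant entrywise, and $\binom{\m}{\bs{l}}=0$ when it fails.

\section{Moment Equations of an SDE}\label{sec:dyn}

Let $\x(t)\in\R^n$ solve
\begin{equation}\label{eq:sde}
d\x=\f(\x,t)\,dt+\g(\x,t)\,d\bs{w}_t,\qquad \x(t_0)=\x_0,
\end{equation}
where $\bs{w}_t$ is a standard Wiener process and $\x_0$ is deterministic. As in \cite{source}, we take as a standing assumption that the solution and its moments exist, and that It\^o's formula \cite{oksendal} holds in expectation: for every polynomial $h$ and $t\geq t_0$,
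\begin{equation}\label{eq:ito}
\frac{d}{dt}\E{h(\x)}
=\Big\langle \nabla h^\top\f+\tfrac12\operatorname{Tr}\big(\nabla^2h\;\g\g^\top\big)\Big\rangle .
\end{equation}
At $t=t_0$, the expectation on the right is simply evaluation at $\x_0$.

Write $\mu_{\m}=\E{\x^{[\m]}}$ and fix an order of truncation $M$. Let $\m_1,\dots,\m_k$ be all the indices of orders $1$ through $M$, and let $\bmu$ be the vector of the corresponding moments. We consider systems whose moment equations have the form
\begin{equation}\label{eq:open}
\dot{\bmu}=\bs{a}+\bs{A}\bmu+\bs{B}\overline{\bmu},
\end{equation}
where $\overline{\bmu}$ is a finite vector of moments of order greater than $M$. By \eqref{eq:ito}, this form arises whenever $\f$ and $\g$ are polynomial in $\x$. The coefficients $\bs{a},\bs{A},\bs{B}$ are constants or differentiable functions of time. A closure $\vphi$ replaces \eqref{eq:open} by
\begin{equation}\label{eq:closed}
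\dot{\bnu}=\bs{F}(\bnu,t):=\bs{a}+\bs{A}\bnu+\bs{B}\vphi(\bnu).
\end{equation}

\section{Derivative Matching Closure via Taylor Coefficients}\label{sec:dm}

For each entry $\mu_{\mb}$ of $\overline{\bmu}$, derivative matching takes the corresponding entry of $\vphi$ to be
\begin{equation}\label{eq:phi}
\phi_{\mb}(\bmu)=\prod_{p=1}^k\big(\mu_{\m_p}\big)^{\alpha_p},
\end{equation}
with exponents, depending on $\mb$, that satisfy
\begin{equation}\label{eq:rows}
\binom{\mb}{\m_s}=\sum_{p=1}^k\alpha_p\binom{\m_p}{\m_s},\qquad s=1,\dots,k.
\end{equation}
This system is triangular, since row $s$ reads
\[
\alpha_s=\binom{\mb}{\m_s}-\sum_{p\neq s:\ \m_p\geq\m_s}\alpha_p\binom{\m_p}{\m_s}.
\]
Descending from order $M$, we see that the solution is unique and consists of integers, as was noticed in examples in \cite[Remark~3]{source}. The same descent gives $\alpha_s=0$ if $\m_s\not\le\mb$, because then the first term is zero and every $\m_p$ in the sum also has $\m_p\not\le\mb$.

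From now on we omit factors and terms with $\alpha_p=0$, so that $\m_p\le\mb$ in all those that remain. The closure is \emph{defined} at $\bmu$ if no moment carrying a negative exponent is zero, and it is then smooth near $\bmu$. In particular, it is defined at $\bmu(t_0)$ whenever $\x_0$ has no zero coordinate.

\begin{theorem}[{\cite[Theorem~1]{source}}]\label{thm:main}
Let $M\geq2$, and let $\vphi$ be given by \eqref{eq:phi} and \eqref{eq:rows}. For every $\x_0\in\R^n$ such that $\vphi$ is defined at $\bmu(t_0)$, the solution of \eqref{eq:closed} with $\bnu(t_0)=\bmu(t_0)$ satisfies
\[
\dot{\bnu}(t_0)=\dot{\bmu}(t_0),\qquad \ddot{\bnu}(t_0)=\ddot{\bmu}(t_0).
\]
\end{theorem}

\begin{proof}
Let $\bs{e}=\overline{\bmu}-\vphi(\bmu)$, and consider one entry $e=\mu_{\mb}-\phi_{\mb}(\bmu)$. The rows of order one in \eqref{eq:rows} say that $\sum_p\alpha_p\m_p=\mb$. Hence at time $t_0$, when $\mu_{\m}=\x_0^{[\m]}$ for all $\m$,
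\begin{equation}\label{eq:tangent}
\phi_{\mb}=\x_0^{[\mb]},\qquad
\frac{\partial\phi_{\mb}}{\partial\mu_{\m_p}}=\alpha_p\,\x_0^{[\mb-\m_p]}.
\end{equation}
Thus $e(t_0)=0$, and the chain rule gives
\begin{equation}\label{eq:h}
\dot e(t_0)=\frac{d}{dt}\E{h(\x)}\Big|_{t=t_0},
\qquad
h(\x):=\x^{[\mb]}-\sum_p\alpha_p\,\x_0^{[\mb-\m_p]}\,\x^{[\m_p]}.
\end{equation}
By the binomial theorem, $\z^{[\m_s]}$ can occur in $h(\x_0+\z)$ only if $\m_s\le\mb$, and then its coefficient is
\[
\x_0^{[\mb-\m_s]}\left[\binom{\mb}{\m_s}-\sum_p\alpha_p\binom{\m_p}{\m_s}\right],
\]
which is zero by \eqref{eq:rows}. Since $M\geq2$, the gradient and Hessian of $h$ vanish at $\x_0$. So $\dot e(t_0)=0$ by \eqref{eq:ito}.

Finally, $\dot{\bmu}=\bs{F}(\bmu,t)+\bs{B}\bs{e}$ and $\dot{\bnu}=\bs{F}(\bnu,t)$, where $\bs{B}\bs{e}$ and its derivative vanish at $t_0$. Evaluating these equations at $t_0$ gives $\dot{\bmu}(t_0)=\dot{\bnu}(t_0)$. Differentiating them once then gives $\ddot{\bmu}(t_0)=\ddot{\bnu}(t_0)$.
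\end{proof}

\begin{remark}\label{rem:needed}
Both conditions in Theorem~\ref{thm:main} are needed. Consider $dx=(1-x^3)\,dt+dw_t$.

If $M=1$, then $\phi_3=\mu_1^3$ and $h(x)=x^3-3x_0^2x$. Equations \eqref{eq:h} and \eqref{eq:ito} give $\ddot\mu_1(t_0)-\ddot\nu_1(t_0)=-\dot e(t_0)=-3x_0$, so the second derivatives differ when $x_0\neq0$.

If $M=2$ and $x_0=0$, then $\phi_3=(\mu_2/\mu_1)^3$ is undefined at $t_0$, and $\dot\mu_1(t_0)=\dot\mu_2(t_0)=1$. It does not help to impose \eqref{eq:closed} only for $t>t_0$. Matching values and first derivatives would force $\nu_2/\nu_1\to1$ as $t\downarrow t_0$, and hence $\dot\nu_1=1-(\nu_2/\nu_1)^3\to0$. By the mean value theorem, this contradicts $\dot\nu_1(t_0)=1$. \hfill$\blacksquare$
\end{remark}

\begin{remark}
The statement in \cite{source} refers to every $\x_0\in\R^n$. Where the closure is undefined, it remains true in the following formal sense. The expressions for $\dot{\bnu}(t_0)$ and $\ddot{\bnu}(t_0)$ involve the closure only through its value and gradient \eqref{eq:tangent}. These are polynomials in $\x_0$, so they extend uniquely by continuity to all of $\R^n$. The proof makes no division after \eqref{eq:tangent}. With this convention it therefore gives both identities for every $\x_0$. \hfill$\blacksquare$
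\end{remark}

\begin{remark}\label{rem:trig}
The derivation of $e(t_0)=\dot e(t_0)=0$ uses nothing about $\f$ and $\g$ beyond \eqref{eq:ito}. It also applies to the moments of $\y=\bs{\psi}(\x)$ for a smooth, possibly complex valued, map $\bs{\psi}$. Indeed, if the gradient and Hessian of $h$ vanish at $\bs{\psi}(\x_0)$, then those of $h\circ\bs{\psi}$ vanish at $\x_0$. Theorem~\ref{thm:main} thus holds for the moments of $\y$, provided that \eqref{eq:ito} holds for polynomials in $\y$ and that these moments obey an equation of the form \eqref{eq:open}. \hfill$\blacksquare$
\end{remark}

\section{Illustrative Examples}\label{sec:ex}

We display the polynomial $h$ for the two systems simulated in \cite{source}. In both, $M=2$ and $\x_0=(u,v)^\top$.

\subsection{Van der Pol oscillator}

For the forced oscillator
\[
dx_1=x_2\,dt,\qquad
dx_2=\big(\epsilon(1-x_1^2)x_2-\omega_n^2x_1+A\cos(\omega_gt)\big)\,dt+A\,dw_t,
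\]
three moments have to be approximated. With $\z=\x-\x_0$, their closures and polynomials are as follows.
\begin{center}
\renewcommand{\arraystretch}{2.2}
\begin{tabular}{ccc}
\toprule
Moment & Closure & $h(\x_0+\z)-h(\x_0)$\\
\midrule
$\E{x_1^2x_2}$ &
$\dfrac{\E{x_1^2}\E{x_1x_2}^2}{\E{x_1}^2\E{x_2}}$ &
$z_1^2z_2$\\
$\E{x_1^2x_2^2}$ &
$\dfrac{\E{x_1^2}\E{x_1x_2}^4\E{x_2^2}}{\E{x_1}^4\E{x_2}^4}$ &
$2v\,z_1^2z_2+2u\,z_1z_2^2+z_1^2z_2^2$\\
$\E{x_1^3x_2}$ &
$\dfrac{\E{x_1^2}^3\E{x_1x_2}^3}{\E{x_1}^6\E{x_2}^2}$ &
$v\,z_1^3+3u\,z_1^2z_2+z_1^3z_2$\\
\bottomrule
\end{tabular}
\end{center}
Every term in the last column has degree at least three, as the proof requires. The first two derivatives match whenever $uv\neq0$.

\subsection{Noisy pendulum}

The damped pendulum
\[
dx_1=x_2\,dt,\qquad dx_2=(-c\,x_2-\omega^2\sin x_1)\,dt+\sigma\,dw_t
\]
has polynomial dynamics in $\y=(\mathrm{e}^{jx_1},\mathrm{e}^{-jx_1},x_2)^\top$, where $j^2=-1$. The moments to be approximated are $\E{\mathrm{e}^{\pm jx_1}x_2^2}$ and $\E{\mathrm{e}^{\pm2jx_1}x_2}$. Each has the pattern of the first row of the table. Up to additive constants, the functions $h\circ\bs{\psi}$ are therefore
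\[
\big(\mathrm{e}^{\pm jx_1}-\mathrm{e}^{\pm ju}\big)(x_2-v)^2
\qquad\text{and}\qquad
\big(\mathrm{e}^{\pm jx_1}-\mathrm{e}^{\pm ju}\big)^2(x_2-v).
\]
Each is a product of three factors that vanish at $\x_0$. The denominators of the closures involve only $\E{\mathrm{e}^{\pm jx_1}}$ and $\E{x_2}$. By Remark~\ref{rem:trig}, the first two derivatives match whenever $v\neq0$.

\section{Conclusion}\label{sec:end}

We reproved the derivative matching theorem for SDEs, for truncations of order at least two and deterministic initial states at which the closure is defined. The proof reads the equations for the exponents as the vanishing of Taylor coefficients of one polynomial, and this removes the term by term comparison of drift and diffusion. The result concerns the initial instant only. Bounding the closure error over a prescribed time interval is a separate problem, which this argument does not address.

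\end{document}
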